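# The Asymptotic Price of Shrinking a Weighted Reordering Buffer, and a Gap for Knapsack Covering Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(\log\log\log k\gamma)$-approximation of Im and Moseley for weighted Reordering Buffer Management has two steps. It shrinks the buffer from size $k$ to a size $h<k$, and it rounds a linear program with knapsack covering inequalities for the smaller buffer. We ask how far each step can be improved.

For the first step we find the answer, including the leading constant. Over all inputs and all positive weights, the worst ratio between the optimal costs with buffers $h$ and $k$ is
$$(1+o(1))\Big(2+\coth\frac{\lambda}{\ln h}\Big),\qquad\text{where }\ \frac{\lambda}{1-e^{-\lambda}}=\frac{k}{k-h}.$$
This holds as $h\to\infty$, uniformly in $k>h$. In particular, losing one slot can triple the cost, and the worst ratio stays bounded exactly when $k-h=O(k/\log k)$. For the second step we show that the strengthened program has integrality gap at least $2-\epsilon$, even with two distinct weights and a slightly larger buffer for the integral solution.

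## 1 Introduction

A reordering buffer trades memory for fewer context switches. In the model of Räcke, Sohler and Westermann [15], colored elements arrive one per time step and may wait in a buffer of size $k$. Every maximal run of color $c$ in the output costs $w_c>0$. We write $\mathrm{OPT}_k$ for the least total cost and $\gamma$ for the largest weight divided by the smallest.

The rate of this trade is a basic parameter of the model. For $h<k$, let
$$\rho(k,h)=\sup \frac{\mathrm{OPT}_h}{\mathrm{OPT}_k},$$
where the supremum is over all inputs and weights. Many algorithms are compared with a solution that has a smaller buffer, so this ratio enters their guarantees [4,6,10,13].

Im and Moseley [13] take $h=k-k/\log k\gamma$. They solve a linear program for buffer $h$, strengthened by variants of knapsack covering inequalities, and round it to a schedule for buffer $k$. They then apply the bound
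$$\mathrm{OPT}_h\le O\Big(\frac kh+\frac{k-h}{h}\log h\gamma\Big)\,\mathrm{OPT}_k \tag{1}$$
from [4], which is their Lemma 2. This raises three questions. Is $\gamma$ needed in (1)? How much buffer can be given up, and at what price? Can the strengthened program be rounded almost without loss?

**Results:** Put $d=k-h$. Define $\lambda>0$ by $\lambda/(1-e^{-\lambda})=k/d$, and let $\Lambda=(\ln h)/\lambda$.

**Theorem 1.** *As $h\to\infty$, uniformly in $k>h$,*
$$\rho(k,h)=(1+o(1))\big(2+\coth(1/\Lambda)\big).$$
*Moreover, $\rho(k,h)\ge3$ for all $k>h\ge1$.*

The formula specializes as follows.

| Slots removed | Asymptotic value of $\rho(k,h)$ |
|---|---|
| $1\le d=o(k/\ln k)$ | $3$ |
| $d\sim\theta k/\ln k$, with $\theta>0$ fixed | $2+\coth(1/\theta)$ |
| $k/\ln k\ll d\ll k$ | $(d/k)\ln k$ |
| $d\sim 3k/4$ | $(1.65\ldots)\ln k$ |
| $d=k-h$, with $1\ll h\ll k$ | $\frac{k}{2h}\ln h$ |

The lower bounds use unit weights, except in the second row. There $\gamma$ is polynomial in $k$, with a degree that depends on the accuracy sought. Thus $\gamma$ can be deleted from (1), and the resulting bound has the right order throughout. At the buffer size chosen in [13], the worst-case loss lies between $3$ and $3.32$ for large $k$.

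Let $\mathrm{LP}_h$ denote the value of the program of [13] for buffer $h$, with all its knapsack covering inequalities.

**Theorem 2.** *For every $\epsilon>0$ there are $\eta>0$ and an integer $N$ with the following property. For all sufficiently large $k$ and all $h$ with $(1-\eta)k\le h\le k$, some input with weights $1$ and $Nk$ satisfies $\mathrm{OPT}_k\ge(2-\epsilon)\mathrm{LP}_h$.*

Consequently, an analysis that multiplies the worst-case factors of the two steps cannot establish a ratio below $3\cdot2=6$, whatever rounding it uses. This is a limit of the method and not a hardness result. We do not determine the exact integrality gap, or the constant in the second row for a prescribed $\gamma$.

**Related Work:** Englert and Westermann [10] proved $\rho(k,k/4)=O(\log k)$, and Aboud [1] proved a lower bound of the same order. Upper bounds for general $h$ were developed for block devices [3], for unit weights [6] and for general weights [4]. To our knowledge, the leading constant was not known in any regime. The preprint of [6] states the explicit factor $(2k+d\ln h)/h$ for unit weights (its Lemma 2.1), which tends to $2$ when $d=1$. Our Lemma 2 shows that this constant is too small. The use made of it in [6] needs only some constant, so it is unaffected.

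The effect of shrinking the buffer on line metrics is studied in [7,8]. For unit weights, constant-factor approximations appear in [5,12], and online bounds in [2,6]. Knapsack covering inequalities are due to Carr et al. [9].

**Organization:** Section 2 states the linear program and a covering lemma. Section 3 describes the ideas. Section 4 proves the lower bounds of Theorem 1. Sections 5 and 6 present and analyze the algorithm that gives the upper bound. Section 7 proves Theorem 2.

## 2 Preliminaries

We use the conventions of [13]. Element $e_i$ arrives at time $i\in[n]$. A schedule with buffer $h$ outputs one element at each of the times $h+1,\dots,h+n$, never before it arrives. At most $h$ elements are therefore held after each step. We may assume that each color is output in arrival order. A *block* is a sequence of consecutive elements of one color, output at consecutive times. Every block is paid for, including the first.

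**The Linear Program:** There is a variable $x_b\in[0,1]$, called the *height*, for each possible block $b$. The objective is to minimize $\sum_b w_{c(b)}x_b$. Every element and every output time receives total height one. Let $\beta_{i,t}$ be the height to which $e_i$ is output by time $t$. If $e_{p(i)}$ is the preceding element of the same color, then $\beta_{p(i),t-1}\ge\beta_{i,t}$.

Let $E_{b,\le t}$ be the set of elements that $b$ outputs by time $t$. For a set $E'$ of elements, put $D=t-h-|E'|$. The knapsack covering inequalities of [13] are
$$\sum_{b\notin B'}|E_{b,\le t}\setminus E'|\,x_b\ \ge\ D\Big(1-\sum_{b\in B'}x_b\Big)$$
for all output times $t$, all sets $B'$ of blocks and all $E'$ with $D\ge0$. The restriction $D\ge0$ is implicit in [13], since integral solutions would otherwise be excluded. Taking the worst $B'$ gives the equivalent form
$$\sum_b x_b\min\{|E_{b,\le t}\setminus E'|,D\}\ \ge\ D. \tag{2}$$

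**Useful Lemmas and Observations:** We describe schedules by *marking* elements. A mark costs the weight of its color. Suppose that $e_j$ is marked, that $e_i$ has the same color with $i\le j$, and that $r$ elements of this color arrive in $(i,j]$. Then the mark *clears* $e_i$ at time $j-r\ge i$. An element is *pending* if it has arrived and is not yet cleared. Two facts follow from the definition.

- **(M1)** At a time $t\ge j$, a mark on $e_j$ has cleared its color up to and including $e_j$.
- **(M2)** At a time $t\le j$, the number of pending elements of that color is at most the number of arrivals of other colors in $(t,j]$.

For (M2), at most $j-t$ elements of the color up to $e_j$ are uncleared at time $t$, and these include all its arrivals in $(t,j]$.

The next lemma is a form of the usual charging argument for this problem; compare [13, Lemma 1].

**Lemma 1.** *Suppose that the last element of every color is marked and that at most $h$ elements are pending at any time. Then $\mathrm{OPT}_h$ is at most the cost of the marks.*

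*Proof.* Build the schedule from left to right, and let $t$ be the next output time. At least $t-h$ elements are cleared by time $t$, while only $t-h-1$ have been output. Choose a cleared element $e_i$ that has not been output, with mark $e_j$ and $j-r\le t$. Output the remaining elements of its color, in order, through $e_j$.

For $0\le p\le r$, the $p$-th successor of $e_i$ in its color arrives by time $j-r+p\le t+p$. So this block is feasible. The mark is never used again. ∎

Write $\mathcal L=\ln h$. The function $\kappa(x)=x/(1-e^{-x})-1$ has $\kappa(0^+)=0$ and $\frac12\le\kappa'\le1$, and $\kappa(\lambda)=h/d$. Hence
$$\frac hd\le\lambda\le\frac{2h}d,\qquad \frac{d\mathcal L}{2h}\le\Lambda\le\frac{d\mathcal L}h,\qquad 1-e^{-\lambda}\le\min\Big\{1,\frac{2h}d\Big\}\le\frac{3h}k. \tag{3}$$
If $d=o(k)$, then $\Lambda=(1+o(1))\,d\mathcal L/k$.

By passing to subsequences, it suffices to prove Theorem 1 along sequences of pairs $(k,h)$ for which $h\to\infty$ and $\Lambda$ has a limit in $[0,\infty]$.

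## 3 Construction and Analysis Overview

There are two reasons why a smaller buffer needs more blocks.

First, a color may nearly fill the buffer while another color is being output. The smaller buffer must interrupt the second color, output the first, and resume. Our *chain* forces these two extra blocks per color.

Second, many colors may grow through about $\ln h$ scales while they wait. Outputting such a color early frees space that soon becomes negligible. Our *pipeline* forces about $\Lambda$ extra blocks per color. A logarithmic loss is already known from [1]; what we need is its exact value.

When $\Lambda$ is constant, the two effects interact. Stack the waiting blocks, with those output last at the bottom. A schedule can buy the missing $d$ slots from one band of this stack. While the stack reaches that band, chains do no harm. While it is lower, they cost two extra blocks per color. This is a rent-or-buy problem, and we choose the band from an exponential distribution, as in randomized ski rental [14]. Nested pipelines with exponentially varying shares of the cost give the matching lower bound. This is the source of the hyperbolic cotangent.

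For Theorem 2, pipelines of light colors impose a time-varying capacity on a few heavy colors. We use this to repeat the standard gap example for knapsack covering inequalities [9] at geometrically growing scales. The growth pattern is suggested by the discussion of Rule (v) in [13].

## 4 Lower Bounds

**Chains:** Write $c^r$ for a segment of $r$ elements of color $c$. The *chain* on colors $c_1,\dots,c_g$ with *room* $F$ consists of
$$c_i^{\,k+1}\;c_{i+1}^{\,F}\;c_i^{\,k+1}\qquad\text{for } i=1,\dots,g-1,$$
followed by $c_g^{\,k+1}$. It may be part of a longer input.

**Lemma 2.** *If the last element of each color in the chain is marked, then at most $F$ chain elements are ever pending. Any schedule with buffer at most $k$ has at least $g$ blocks of these colors that run during the chain. It has at least $3g-2$ such blocks if it holds fewer than $F$ chain elements throughout the chain.*

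*Proof.* During the $i$-th triple of segments, suppose that $f$ chain elements of color $c_{i+1}$ have arrived. By (M2), at most $F-f$ elements of color $c_i$ are pending. Earlier colors are cleared. No chain element is pending during the final segment.

If a schedule cannot hold a whole segment, it outputs an element of that segment while the segment arrives. This always applies to the long segments. Under the last hypothesis it applies to all $3g-2$ segments, and consecutive segments have different colors. ∎

Take $F=k$ and unit weights, and let $g\to\infty$. Lemmas 1 and 2 give $\rho(k,h)\ge3$. This also proves the lower bound when $\Lambda\to0$.

**Pipelines:** Let
$$y_0=\lceil\mathcal L^2\rceil,\qquad y_1=\lfloor h/\mathcal L^3\rfloor,\qquad \ell=\ln(y_1/y_0)=(1-o(1))\mathcal L.$$
A *pipeline* with volume $V\le k$ and width $g$ has one group of $g$ colors for each integer $j\in(y_0,h+y_1]$. Put
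$$\Gamma=\frac{V}{g(\ell+1/y_0)}.$$
A real clock $\tau$ runs from $0$ to $h$. Group $j$ has *position* $y=j-\tau$, and is *present* when $y_0\le y\le y_1$. While it is present, each of its colors has received exactly $\lfloor\Gamma/y\rfloor$ elements. It receives none at other times. The input lists the elements in clock order, with ties broken arbitrarily.

For $v=1,\dots,h$, *stop $v$* is the place in the input just after all elements with clock value at most $v$. At this stop the group in position $y_0$ is *leaving*, and the other present groups are *staying*. We allow further elements to be inserted at a stop. They must have colors of the leaving group or colors from outside the pipeline.

**Lemma 3.**

*(a) If the last element of every color is marked, then at most $V$ of the pipeline's own elements are ever pending.*

*(b) At each stop, the staying groups have received at least $V-O(gk/\mathcal L^3)$ elements.*

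*(c) Fix a schedule. Let $t_v$ be the time at which stop $v$, including its insertions, ends. Let $S_v$ be the number of elements of its staying groups output by $t_v$. Call a block early if it ends by $t_v$ for some stop $v$ at which its color is staying. There are at least $\sum_v(S_v/\Gamma-1/y_0)$ early blocks.*

*Proof.* Only present groups have pending elements. The sum of $1/y$ over present groups is at most $\ell+1/y_0$, which gives (a). The sum over staying groups is at least $\ell-1/y_0$, and rounding loses at most $gy_1$ elements. This gives (b).

For (c), at most one block is unfinished at $t_v$, and it contributes at most $\Gamma/y_0$ to $S_v$. Consider an early block whose last element arrived at position $z$. It has at most $\Gamma/z$ elements. As a finished block, it contributes only at stops where the position of its group is a positive integer at most $z$. Its total contribution as a finished block is therefore at most $\Gamma$. ∎

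**Lemma 4.** *If $\Lambda\to\infty$, there are inputs with unit weights and $\mathrm{OPT}_h/\mathrm{OPT}_k\ge(1-o(1))\Lambda$.*

*Proof.* Take a pipeline with $V=k$ and $g=1$. Lemmas 1 and 3(a) give $\mathrm{OPT}_k\le h+y_1$.

Fix a schedule with buffer $h$ and $r$ blocks. Consider the moment when all elements with clock value at most $\tau$ have arrived. For a present color $c$ at position $y$, let $z\ge y$ be the position at which the last element of its last finished block arrived. Put $z=\infty$ if it has no finished block. Define
$$R_c(\tau)=\frac\Gamma y\min\Big\{1-\frac yz,\ 1-e^{-\lambda}\Big\}.$$
Every present color, except possibly one with an unfinished block, has at least $R_c(\tau)-1$ elements in the buffer. By (3), each $R_c(\tau)$ is $O(h/\mathcal L^3)$. Thus
$$\sum_cR_c(\tau)\le h+O(h/\mathcal L^3). \tag{4}$$

We can write $R_c=(\Gamma/y)\big[1-e^{-\lambda}-(y/z-e^{-\lambda})_+\big]$. Each block supplies one value of $z$, and
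$$\int_0^z\Big(\frac yz-e^{-\lambda}\Big)_+\frac{dy}y=1-(1+\lambda)e^{-\lambda}=:J.$$
At least $h-y_1$ colors pass through all positions in $[y_0,y_1]$. Integrating (4) over $\tau$ gives
$$(h-y_1)\,\Gamma\ell\,(1-e^{-\lambda})-\Gamma Jr\le h^2+O(h^2/\mathcal L^3).$$
Now $\Gamma\ell=k(1-O(\mathcal L^{-3}))$ and $k(1-e^{-\lambda})\le3h$. The definition of $\lambda$ gives $k(1-e^{-\lambda})-h=kJ/\lambda$. Hence
$$\Gamma Jr/h\ge kJ/\lambda-O(h/\mathcal L^3).$$
Since $J=\int_0^\lambda xe^{-x}\,dx=\Omega(\min\{\lambda^2,1\})$, we have $kJ/\lambda=\Omega(\min\{h,d\})=\Omega(h/\mathcal L)$. So the error term is negligible, and $r\ge(1-o(1))\,hk/(\Gamma\lambda)=(1-o(1))\,h\Lambda$. ∎

**Lemma 5.** *If $\Lambda\to\theta\in(0,\infty)$, then $\liminf\rho(k,h)\ge2+\coth(1/\theta)$.*

*Proof.* Here $d=(\theta+o(1))k/\mathcal L$. Fix integers $g\ge2$ and $m>2/\theta$. Put $V=\lfloor k/m\rfloor$ and $F_j=k-jV$.

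An input of level $j\in[m]$ is a pipeline of volume $V$ and width $g$, with the following insertions at every stop:

1. an input of level $j+1$ on fresh colors, if $j<m$;
2. then a chain with room $F_j$ on the colors of the leaving group.

We use an input of level $1$. It has $h^j$ stops and at most $(1+o(1))gh^j$ colors of level $j$.

Let $\zeta=O(gk/\mathcal L^3)=o(d)$ bound the loss in Lemma 3(b). Define
$$d'=d-m(\zeta+1),\qquad K=\frac{d'}{g\Gamma}\to\theta m,\qquad f_j=(1-2/K)^{j-1}.$$
Give each color of level $j$ the weight $f_j/(gh^j)$.

Mark the last element of every color. While an element of level $j$ arrives, Lemmas 2 and 3(a) leave at most $jV+F_j=k$ elements pending. Therefore $\mathrm{OPT}_k\le(1+o(1))\sum_jf_j$.

Now fix a schedule with buffer $h$. Choose nested stops $v_1,\dots,v_m$, one per level, uniformly at random, and put $s_j=S_{v_j}/d'$. Suppose that $s_1+\dots+s_j<1$. Throughout the chain of $v_j$, the staying groups of $v_1,\dots,v_j$ then have more than $j(V-\zeta)-d'\ge jV-d+m$ elements in the buffer. Fewer than $F_j-m$ slots remain.

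This is impossible for $j=m$, because $F_m<m$. For $j<m$, it forces $3g-2$ blocks during the chain by Lemma 2. These blocks are not early, since an early block ends before the chain of its color starts. Adding the counts from Lemmas 2 and 3(c), the cost of the schedule is at least
$$(1-o(1))\sum_jf_j+\Big(1-\frac1g\Big)\,\mathbb E\sum_jf_j\Big(Ks_j+2\cdot\mathbf 1[s_1+\dots+s_j<1]\Big).$$
Let $i$ be the first index with $s_1+\dots+s_i\ge1$. Since $f_j$ decreases, the sum inside the expectation is at least
$$Kf_i+2\sum_{j<i}f_j=K.$$
Also $\sum_jf_j=\frac K2\big(1-(1-2/K)^m\big)$. Thus
$$\liminf\rho(k,h)\ge1+\Big(1-\frac1g\Big)\frac{2}{1-(1-2/(\theta m))^m}.$$
As $g,m\to\infty$, the right side tends to $1+2/(1-e^{-2/\theta})=2+\coth(1/\theta)$. ∎

## 5 Algorithm

We now convert an optimal schedule for buffer $k$ into a random set of marks for buffer $h$. In this section and the next, a block means a block of this optimal schedule.

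We may assume that $\Lambda\ge\theta_0$ for a constant $\theta_0>0$. Indeed, if $\Lambda\to0$, decrease $h$ so that $\Lambda\to2\theta_0$. This cannot decrease $\mathrm{OPT}_h$, and the resulting bound tends to $3$ as $\theta_0\to0$.

At time $t\le n$, the block being output, if there is one, is *active*. Blocks that start after $t$ are *waiting*. The *size* $n_b(t)$ of a waiting block is the number of its elements that have arrived. The total size of the waiting blocks is $W(t)\le k$. We use three operations.

- To *mark rank $i$* in a block is to mark its $i$-th element, if it exists.
- To *cut a block at level $z$*, take the last time $t\le n$ at which it is active and $W(t)\le z$, if there is one. Mark the last of its elements that has arrived by then.
- The *$\mu$-grid* of block $b$ is $\{e^{\mu(i+U_b)}:i\in\mathbb Z\}$, where the $U_b$ are independent and uniform in $[0,1)$.

Put $\sigma=\lfloor k/\mathcal L^5\rfloor$ and $\Delta=h/\mathcal L^{3/2}$. Each case below defines *tracked sizes* $a_b(t)$, which are zero unless stated otherwise. They are the input to the repair procedure of Lemma 7.

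**Case A: $d\ge k\mathcal L^{-1/4}$.** Let $\xi=h/\sqrt{\mathcal L}$ and $h'=h-2\xi$. Define $\mu$ by $(1-e^{-\mu})/\mu=1-h'/k$. Set $a_b(t)=n_b(t)$ if $b$ is waiting and $1/\mu<n_b(t)\le\sigma$.

- **Rule (i)** Mark the last element of every block.
- **Rule (ii)** Cut every block at levels $\xi,2\xi,\dots,\lceil k/\xi\rceil\xi$.
- **Rule (iii)** In every block, mark ranks $1,\dots,\lceil1/\mu\rceil$, and those ranks $\lceil\sigma(1+h'/k)^i\rceil$, $i\ge0$, that are at most $k$.
- **Rule (iv)** In every block, mark rank $\lceil x\rceil$ for each point $x\in[1/\mu,\sigma]$ of its $\mu$-grid. Then repair.

**Case B: $d<k\mathcal L^{-1/4}$.** Fix a large integer $m$, and let
$$Z=\frac k{m+1},\qquad \mu=\frac{k}{(m+2)d},\qquad K=\frac{\mathcal L}\mu.$$
The *capped size* of a waiting block is $\min\{n_b(t),\sigma\}$. Let $Q(t)$ be the total capped size. While $b$ is waiting or active, its *depth* is the total capped size of the blocks that are output after $b$. The depth never decreases, and it is at most $Q(t)$.

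Independently of the grids, choose $I\in[m]$ with $p_i=\Pr[I=i]$ proportional to $(1+2/K)^{i-1}$. Set $a_b(t)$ to the capped size of $b$ if $b$ is waiting and its depth lies in the *band* $[(I-1)Z,IZ)$. Apply Rule (i) and the following rules.

- **Rule (v)** If the positive tracked sizes of $b$ range from $a^-$ to $a^+$, mark rank $\lceil x\rceil$ for each point $x\in[a^-/\mathcal L,\,a^+]$ of its $\mu$-grid. Then repair.
- **Rule (vi)** Let $\pi=12d/Z$. For each $s=\sigma2^j<d$ with $j\ge0$, let $N_s(t)$ count the waiting blocks with size in $[s,2s)$. Choose a cheapest set of blocks that includes at least $\lfloor\pi N_s(t)\rfloor$ of them at every time $t$. Mark rank $s$ in the chosen blocks.
- **Rule (vii)** At every time with $Q(t)<IZ$, cut the active block at level $h$, and mark rank $d$ in every waiting block of size at least $d$.

## 6 Analysis

The *saving* of a waiting block is its largest marked rank that is at most its size, or zero if there is none. Let $S(t)$ be the total saving, and let $A(t)$ count the pending elements of the active block. By Rule (i) and (M1), the number of pending elements is at most
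$$A(t)+W(t)-S(t). \tag{5}$$

**Lemma 6.** *If the active block is cut at level $z$ and $W(t)\le z$, then $A(t)+W(t)\le z$. In particular, $A(t)+W(t)\le k$ always.*

*Proof.* The function $W$ does not decrease while a block is active. Let $e_j$ be the mark placed by the cut. If $j<t$, then every arrived element of the block is cleared. Otherwise (M2) gives $A(t)\le W(j)-W(t)\le z-W(t)$. Finally, Rule (i) is a cut at level $k$. ∎

The next lemma removes the dependence on $\gamma$. A heavy block can wait through arbitrarily many changes among light blocks, so we cannot afford to mark it whenever the random grids fail. We charge each failure to its lightest block instead.

For a block $b$, let $R_b(a)$ be $a$ minus its largest marked rank that is at most $a$, before the repair. As before, this rank is zero if there is none.

**Lemma 7 (Repair).** *Suppose that:*

- *the tracked sizes are deterministic and at most $\sigma$, and each changes at most $k$ times;*
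- *at each time they sum to at most $k$, and at most $h^2$ of them are positive;*
- *the marks of different blocks are independent, and $R_b(a)\le3ha/k$ for every tracked size $a$ of $b$.*

*Then one can add marks of expected cost $o(k/h)\,\mathrm{OPT}_k$ so that, in every outcome and at every time $t$, the new value of $\sum_bR_b(a_b(t))$ is at most $\sum_b\mathbb E R_b(a_b(t))+\Delta$.*

*Proof.* Order the blocks by nonincreasing weight. If $a_b(t)>0$, the *profile* of $(b,t)$ lists the tracked sizes at time $t$ of all blocks up to and including $b$. A profile is *bad* if the sum of its terms $R_{b'}(a_{b'}(t))$ exceeds its expectation by more than $\Delta$. For each bad profile, mark rank $a_b(t)$ in its last block $b$.

Fix $t$ and take the last block whose profile is not bad, if there is one. The terms of all later blocks become zero. This proves the required inequality.

Hoeffding's inequality [11] says that a sum of independent variables with ranges of lengths $r_i$ exceeds its mean by $\Delta$ with probability at most $\exp(-2\Delta^2/\sum r_i^2)$. Here $\sum r_i^2\le9h^2\sigma/k$. So a profile is bad with probability at most $e^{-2\mathcal L^2/9}$.

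When the profile of $(b,t)$ occurs for the first time, some block at least as heavy as $b$ has just changed its tracked size. Charge the profile to this change. Each change is charged at most $h^2$ times. The expected cost is therefore at most $kh^2e^{-2\mathcal L^2/9}\,\mathrm{OPT}_k=o(k/h)\,\mathrm{OPT}_k$. ∎

We use two properties of a $\mu$-grid. Its expected number of points in $[u,v]$ is $\ln(v/u)/\mu$. Its largest point that is at most $a$ is distributed as $ae^{-\mu U}$, with $U$ uniform in $[0,1)$.

**Lemma 8.** *In Case A, at most $h$ elements are ever pending, and the expected cost of the marks is at most $(1+o(1))\Lambda\,\mathrm{OPT}_k$.*

*Proof.* We have $\xi=o(\min\{h,d\})$, so $\kappa(\mu)=h'/(k-h')=(1-o(1))\kappa(\lambda)$. Since $\frac12\le\kappa'\le1$, this gives $\mu\le\lambda$ and $\mu=(1-o(1))\lambda$.

For a tracked size $a$, Rules (iii) and (iv) give $R_b(a)\le a(1-e^{-\mu U})$. This is at most $3ha/k$ by (3), and its mean is $ah'/k$. At most $k\mu\le2h\mathcal L^{1/4}$ blocks are tracked at once. So Lemma 7 applies.

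For a waiting block of untracked size $a$, Rule (iii) gives $R_b(a)\le ah'/k$ deterministically. Hence $W(t)-S(t)\le h'+\Delta$. Rule (ii) and Lemma 6 give $A(t)\le\xi$. As $\Delta\le\xi$, the quantity (5) is at most $h$.

Since $\sigma\mu\le h$, Rule (iv) places at most $\mathcal L/\mu=(1+o(1))\Lambda$ grid marks per block in expectation. The other rules and the repair cost $O(1/\mu+(k/h)\sqrt{\mathcal L})\,\mathrm{OPT}_k$. This is $o(\Lambda)\,\mathrm{OPT}_k$, because $\Lambda\ge\frac{k}{2h}\mathcal L^{3/4}$ by (3). ∎

In Case B we have $k\sim h$ and $\mu\ge\mathcal L^{1/4}/(m+2)$. Also $\sigma$ and $\Delta$ are $o(d)$, since $\Lambda\ge\theta_0$. For each fixed value of $I$, Lemma 7 applies to the grid marks of Rule (v), because $R_b(a)\le a\le3ha/k$.

**Lemma 9.** *In Case B, at most $h$ elements are ever pending.*

*Proof.* By (5) and Lemma 6, it suffices to show either $S(t)\ge d$ or $A(t)+W(t)\le h$.

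First suppose that $Q(t)\ge IZ$. Give each waiting block an interval that starts at its depth and has its capped size as length. These intervals tile $[0,Q(t))$, so the tracked sizes sum to at least $Z-\sigma$. For a tracked size $a$, Rule (v) gives
$$\mathbb E[a-R_b(a)]\ \ge\ \mathbb E\big[ae^{-\mu U}\,\mathbf 1[e^{-\mu U}\ge1/\mathcal L]\big]=\frac a\mu\big(1-\max\{e^{-\mu},1/\mathcal L\}\big).$$
After the repair,
$$S(t)\ge(1-o(1))\frac Z\mu-\Delta=(1-o(1))\frac{m+2}{m+1}\,d\ge d.$$

Next suppose that the waiting blocks with sizes in $[\sigma,d)$ have total size at least $Z/2$. Then Rule (vi) gives
$$S(t)\ge\sum_ss\,(\pi N_s(t)-1)\ge\pi Z/4-2d=d.$$

If neither condition holds, Rule (vii) applies at time $t$. If some waiting block has size at least $d$, then $S(t)\ge d$. Otherwise $W(t)\le Q(t)+Z/2<k-Z/2\le h$, and the cut at level $h$ gives $A(t)+W(t)\le h$. ∎

**Lemma 10.** *In Case B, the expected cost of the marks is at most*
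$$\big(1+O(1/m)+o(1)\big)\big(2+\coth(1/\Lambda)\big)\,\mathrm{OPT}_k,$$
*where the constant in $O(1/m)$ depends only on $\theta_0$.*

*Proof.* Rule (i) costs $\mathrm{OPT}_k$, and the repair costs $o(\mathrm{OPT}_k)$ in expectation.

In Rule (vi), the times at which a block is waiting with size in $[s,2s)$ form an interval. Interval matrices are totally unimodular [16]. So the cheapest set costs no more than the fractional solution that gives every block the value $\pi$. There are $O(\ln\mathcal L)$ values of $s$, and the rule costs $O(\pi\ln\mathcal L)\,\mathrm{OPT}_k=o(\mathrm{OPT}_k)$.

It remains to bound Rules (v) and (vii) for a single block $b$. Consider the last time at which its capped size increases while it waits. Let $i\in[m]$ be the largest index such that its depth is then at least $(i-1)Z$. Put $i=1$ if there is no such time.

Let $X_j$ be the value of $\ln(a^+/a^-)$ when $I=j$, or zero if $b$ is then never tracked. Depth and size are monotone, so $\sum_jX_j\le\ln\sigma\le\mathcal L$ and $X_j=0$ for $j>i$. Since $p_j$ increases with $j$, the expected number of grid marks in $b$ is at most
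$$\sum_jp_j\,\frac{X_j+\ln\mathcal L}{\mu}\le Kp_i+o(1).$$

Rule (vii) places at most two distinct marks in $b$. It acts on $b$ only when $b$ is active or has size at least $d\ge\sigma$. At such a time its depth is at least $(i-1)Z$. Hence $(i-1)Z\le Q(t)<IZ$, which requires $I\ge i$.

With $r=1+2/K$, the expected number of marks from the two rules is thus at most $o(1)$ plus
$$Kp_i+2\sum_{j\ge i}p_j=\frac{2r^{i-1}+2(r^m-r^{i-1})}{r^m-1}=1+\coth\Big(\frac m2\ln r\Big).$$
Finally, $K=(1+o(1))(m+2)\Lambda$, so
$$\frac m2\ln r\ge\frac m{K+2}\ge\frac{1-O(1/m)-o(1)}{\Lambda}.$$
The lemma follows because $\coth(cy)\le\coth(y)/c$ for $0<c\le1$. ∎

Apply Lemma 1 to an outcome whose cost is at most the expectation, and let $m\to\infty$. Lemmas 8–10 give the upper bound, and Theorem 1 is proved.

## 7 Integrality Gap

We now prove Theorem 2. Fix a large integer $N$, and put $q=1/(N-1)$ and $R=N^2$. Let
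$$a_i=a\,(4N^2)^i,\qquad A_i=a_1+\dots+a_i,\qquad V_i=h-(N-1-q)A_i,$$
where $a$ is the largest multiple of $N-1$ for which $A:=A_R\le k/(8N)$. Then $a=\Theta(k)$, with constants depending on $N$, and $NA_{i-1}\le qa_i/2$. Choose $\eta\le1/8$, depending only on $N$, such that $\eta k\le qa_1/4$ for large $k$. All the $V_i$ are integers and are at least $3k/4$.

There are $N$ *heavy* colors of weight $Nk$. All other colors have weight $1$. A *filler* is an element whose color occurs only once. The input starts with $h$ fillers. Round $i=1,\dots,R$ has four parts:

1. $a_i$ elements of each heavy color;
2. $2a_i$ fillers;
3. a pipeline of volume $V_i$ and width $1$ on fresh colors;
4. $V_i$ fillers.

The input ends with $(N-1)A$ fillers. It has at most $5Rk$ colors of weight $1$.

**Lemma 11.** *For large $k$, $\mathrm{OPT}_k\ge2RNk$.*

*Proof.* Suppose that at least two heavy colors have an element of round $i$ output by the end of part 3. Charge the round to the two blocks involved. No block is charged twice, because heavy blocks have length at most $A$ and part 4 is longer.

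Otherwise, at least $(N-1)a_i$ heavy elements are held throughout part 3. The space left for the pipeline is at most
$$k-(N-1)a_i\le V_i+\eta k+NA_{i-1}-qa_i\le V_i-qa_i/4.$$
By Lemma 3(b), $S_v=\Omega(k)$ at every stop. Lemma 3(c) then gives $\Omega(k\ln k)$ blocks of this pipeline's colors. For large $k$ this is more than $2Nk$. ∎

**The Fractional Solution:** Divide each output step into $N-1$ *lanes* of height $q$. Fillers are processed in arrival order. After round $i$, the unprocessed volume will consist of $V_i$ whole fillers and a $1-q$ fraction of every heavy element that has arrived. This volume is $h$, since $(1-q)N=N-1-q$.

Round $i$ is served as follows.

- During part 1, output fillers.
- During the first $a_i$ steps of part 2, lane $r$ outputs the new elements of heavy color $r$.
- During the next $a_i$ steps, lane $1$ outputs the new elements of color $N$, and the other lanes output fillers.
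- During parts 3 and 4, output the stored fillers and the pipeline integrally, with one block per color.

The first three items use $(N+1-q)a_i\le V_{i-1}$ whole fillers and leave $V_i$ of them. The last item is possible by Lemmas 1 and 3(a), applied with buffer $V_i$ to the stored fillers followed by the pipeline.

After the last round there are two *closing stages*. In the first, lanes $2,\dots,N-1$ output all $A$ elements of color $N$, while lane $1$ outputs fillers. In the second, each lane $r$ outputs the colors in $[N-1]\setminus\{r\}$ in cyclic order, each as one block of length $A$. The remaining $h$ fillers follow.

Every element and every output time receives height one. The order constraints hold as well. For each heavy color, the blocks from the rounds form one pass through the color in arrival order, and each closing block is another such pass. The cost is at most
$$Nk\,(RNq+N)+5Rk=(1+O(1/N))\,RNk. \tag{6}$$

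**Lemma 12.** *This solution satisfies (2) for all $t$ and $E'$.*

*Proof.* The inequality is trivial for $D=0$. If $D\ge1$, adding an element with $\beta_{i,t}=1$ to $E'$ lowers the right side by one and the left side by at least one. So we may assume that $E'$ contains all such elements and that $D\ge1$.

Call a heavy element *open* if $0<\beta_{i,t}<1$. Let $Y$ be the processed volume of the open elements, and let $U$ be the number of them in $E'$. Let $P$ be the processed volume of the fillers outside $E'$. The total processed volume is $t-h$, so $D\le Y-U+P$.

The fillers contribute $P$ to the left side of (2), which suffices if $D\le P$. Otherwise put $D_0=D-P$, so that $0<D_0\le Y-U$. It is enough to show
$$\sum_bx_b\min\{u_b,D_0\}\ge D_0, \tag{7}$$
where $u_b$ counts the open elements in $E_{b,\le t}\setminus E'$.

*Before the second closing stage.* Every open element has been output in exactly one block, of height $q$. Let $n_c$ count the open elements of heavy color $c$, and let $U_c$ count those in $E'$. By construction, $n_1=\dots=n_{N-1}\ge n_N$. Hence $Y=q\sum_cn_c\ge\max_cn_c$. Since $u\mapsto\min\{u,D_0\}$ is subadditive, the left side of (7) is at least
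$$q\sum_c\min\{n_c-U_c,\ D_0\}.$$
Suppose that $j$ colors have $n_c-U_c<D_0$. If $j\le1$, the other colors already give $D_0$. If $j\ge2$, the terms of these $j$ colors sum to at least
$$(N-1)Y-(N-j)Y-U\ \ge\ (j-1)(Y-U)\ \ge\ (j-1)D_0.$$
The other terms sum to $(N-j)D_0$. Multiplying the total by $q$ proves (7).

*From the second closing stage on.* Color $N$ has no open elements. Assign the earlier blocks of each color $r\le N-1$ to lane $r$. Among the colors $1,\dots,N-1$, all lanes have then output equally many elements, and no lane has output an element twice. A fully processed element occurs in every lane. So each lane contains exactly $Y$ distinct open elements, of which at least $Y-U\ge D_0$ lie outside $E'$. By subadditivity, each lane contributes at least $qD_0$, which proves (7). ∎

Lemmas 11 and 12, together with (6), give $\mathrm{OPT}_k/\mathrm{LP}_h\ge2-O(1/N)$. Taking $N$ large enough proves Theorem 2.
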